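\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\x}{\mathbf x}
\newcommand{\bv}{\mathbf v}
\newcommand{\om}{\omega}
\newcommand{\e}{\epsilon}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Explicit points for weighted sparse interpolation,\\ optimal up to logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted $\ell_1$ minimization recovers a function of many variables with weighted sparsity $s$ from $s$ random samples, up to logarithmic factors. Known deterministic points for polynomial bases need about $s^2$. We construct in deterministic polynomial time $s\,\mathrm{polylog}(sN)$ points with the weighted robust null space property, where $N$ is the number of basis functions. One point set serves all weights above a fixed base sequence. This gives the optimal rate $m^{1/2-1/p}$, up to logarithms, on weighted $\ell_p$ balls of Legendre expansions, with polylogarithmic dependence on the number of variables. The samples realize a sparse binary matrix through aliasing. The main new ingredient is an explicit family of $\mathrm{poly}(\ell)$ \emph{linear} maps $\F^\ell\to\F^k$ such that every set of $2^k$ vectors has $2^k/\mathrm{poly}(\ell)$ distinct images under one of them.
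\end{abstract}

\section{Introduction}

Rauhut and Ward \cite{RW} developed weighted sparsity in order to reconstruct a function $f=\sum_{\nu\in\Lambda}x_\nu\psi_\nu$ from fewer than $N=|\Lambda|$ point values. Here $(\psi_\nu)$ is an orthonormal system on $[-1,1]^D$. Points $t_1,\dots,t_m$ define the matrix $\A=m^{-1/2}(\psi_\nu(t_i))_{i,\nu}$. Given $\mathbf y=\A\x+\mathbf e$ with $\|\mathbf e\|_2\le\eta$, one solves
\begin{equation}\label{WL1}\tag{WL1}
\min_{\mathbf z}\ \|\mathbf z\|_{\om,1}\quad\text{subject to}\quad\|\A\mathbf z-\mathbf y\|_2\le\eta .
\end{equation}
With high probability, $s\,\mathrm{polylog}(sN)$ random points suffice for weighted sparsity $s$. This fact underlies compressed sensing methods for parametric equations \cite{ABW}. No efficient way is known to certify that a given draw is good.

Bah \cite{Bah} proposed using sparse binary matrices from expander graphs for weighted recovery, extending the unweighted theory of \cite{BGIKS}. The aims were a matrix that does not depend on the weights and a number of rows linear in $s$. Those matrices act directly on the coefficient vector, which is inaccessible in interpolation, and they are still random. We ask whether sparse binary matrices can be realized by point samples, and whether they can then remove the randomness from \cite{RW}. Both are possible.

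Deterministic points based on Weil sums \cite{Xu,XZ} or Chinese remaindering \cite{Iwen} need a number of samples quadratic in the sparsity. For the Walsh system, Cheraghchi and Indyk \cite{CI} obtained $s^{1+\alpha}(\log N)^{C(\alpha)}$ samples, with an unweighted $\ell_1$ error bound, from linear versions of the expanders of \cite{GUV}. Linearity is what makes a hash table accessible by sampling. Dispersers with polylogarithmic overhead are known \cite{TUZ}, but they are not linear. For linear maps even the usual probabilistic existence proof fails, since a few random linear maps contain too few random bits for a union bound over all supports. Table \ref{tab} compares the bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|c|}\hline
\bf Points&\bf System&\bf Samples&\bf Explicit\\\hline
Random \cite{RW}&orthonormal&$s\,\mathrm{polylog}$&no\\
Number theoretic \cite{Iwen,Xu,XZ}&trigonometric, Chebyshev&$s^2$ or more&yes\\
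Linear condensers \cite{CI}&Walsh&$s^{1+\alpha}\,\mathrm{polylog}$&yes\\
This paper&Walsh; weighted Legendre, Chebyshev&$s\,\mathrm{polylog}$&yes\\\hline
\end{tabular}
\caption{Sample sizes for uniform recovery. Our weights are described in Section \ref{sec:weights}.}\label{tab}
\end{table}

\paragraph{Contributions:}
\begin{enumerate}
\item Explicit sets of $s\,\mathrm{polylog}$ points with the weighted robust null space property and with $L_\infty$ and $L_2$ error bounds for \eqref{WL1}, for all admissible weights at once (Theorems \ref{thm:walsh} and \ref{thm:main}).
\item Explicit linear dispersers whose size and loss are polynomial in the number of input bits (Theorem \ref{thm:disp}).
\item Deterministic approximation of weighted $\ell_p$ balls at the optimal rate up to logarithms, without knowing which variables matter (Corollary \ref{cor:rate}).
\end{enumerate}

Several ingredients have precedents. Combining hash tables of several sizes with incoherent inner measurements follows \cite{GSTV,GLR}, and our inner measurements are DeVore's \cite{DeV}. Lemma \ref{lem:set} is a form of the linear condenser of Li and Zhong \cite{LZ}, who combined dimension expanders with the polynomial Freiman--Ruzsa theorem. We use it as a polarization step in the sense of \cite{Ar}. The new part is a procedure that sorts entropy at all scales in parallel with a bounded number of choices per round. It is modelled on the treatment of misplaced elements in the sorting network of \cite{AKS}.

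\section{Preliminaries}

\subsection{Notation \& definitions}
Logarithms are to base $2$. The letter $C$ denotes absolute constants, and $\avg$ is the average over a finite list. For $\bv\in\mathbb R^{\F^\ell}$ put $F_\bv(z)=\sum_\alpha v_\alpha(-1)^{\alpha\cdot z}$. For a list of points $\Omega$, put $\|F\|_\Omega^2=\avg_{z\in\Omega}|F(z)|^2$.

A linear map $H:\F^\ell\to\F^b$ defines a binary matrix $\B_H$ with a single one in each column, by $(\B_H\bv)_\beta=\sum_{H\alpha=\beta}v_\alpha$. The Walsh coefficients of $z\mapsto F_\bv(H^\top z)$ are the entries of $\B_H\bv$. Hence
\begin{equation}\label{alias}
\|\B_H\bv\|_2^2=\avg_{z\in\F^b}|F_\bv(H^\top z)|^2 .
\end{equation}

\begin{definition}
A \emph{linear $(k,R)$-disperser} on $\F^\ell$ is a family of at most $R$ linear maps $h:\F^\ell\to\F^k$ such that every $S\subset\F^\ell$ with $|S|=2^k$ has $|h(S)|\ge2^k/R$ for some $h$ in the family.
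\end{definition}

\subsection{Weighted sparsity}
As in \cite{RW,Bah}, let
\[
\|\x\|_{\om,p}^p=\sum_\nu\om_\nu^{2-p}|x_\nu|^p,\qquad
\om(S)=\sum_{\nu\in S}\om_\nu^2,\qquad
\sigma_s(\x)_{\om,1}=\min_{\om(S)\le s}\|\x_{S^c}\|_{\om,1}.
\]
Let $\psi_0=1,\psi_1,\dots$ be real Lipschitz functions, orthonormal for the uniform probability measure on $[-1,1]$. Put $\psi_\nu(t)=\prod_j\psi_{\nu_j}(t_j)$.

The map $\xi(z)=\sum_{i\ge1}(-1)^{z_i}2^{-i}$ sends independent fair bits to a uniform point of $[-1,1]$. Define the \emph{base weight} $w_n$ as the sum of the absolute Walsh coefficients of $\psi_n\circ\xi$, and put $w_\nu=\prod_jw_{\nu_j}$. These sums are finite (see the Appendix), and $w_\nu\ge\|\psi_\nu\|_\infty\ge1$.

\subsection{Three cited theorems}
\begin{itemize}
\item[(BSG)] \cite[Section 2.5]{TV}. Let $K\ge2$. If $A\subset\F^L$ has at least $|A|^3/K$ solutions of $a_1+a_2=a_3+a_4$, then some $A'\subset A$ has $|A'|\ge K^{-C}|A|$ and $|A'+A'|\le K^C|A'|$.
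\item[(PFR)] \cite{GGMT}. If $A\subset\F^L$ is nonempty and $|A+A|\le K|A|$, then $A$ is covered by at most $2K^{12}$ cosets of a subspace $V$ with $|V|\le|A|$.
\item[(DE)] \cite{BY,DS}. There are constants $d$ and $\alpha_0>0$ and, for every large $L$, matrices $T_1,\dots,T_d\in\F^{L\times L}$ computable in polynomial time, such that every subspace $V$ satisfies
\[
\max_i\dim(V+T_iV)-\dim V\ge\alpha_0\min(\dim V,L-\dim V).
\]
\end{itemize}
Dimension expansion (DE) is usually stated for $\dim V\le L/2$. Adding the transposes gives the other range, because $\dim(V+TV)-\dim V$ is unchanged when $(V,T)$ is replaced by $(V^\perp,T^\top)$. We also include $T_1=0$ and $T_2=I$.

\section{Theoretical results}

We first derive the recovery guarantees from the dispersers of Theorem \ref{thm:disp}. We then construct the dispersers, which determine the sample complexity.

\subsection{Robust weighted sparse recovery guarantees}

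We do not use the null space property stated for lossless expanders in \cite[Theorem 3.1]{Bah}. Its hypotheses place no upper bound on the weights, and any nonzero kernel vector violates the property once one of its nonzero coordinates has a large enough weight. We prove an $\ell_2$ inequality instead, which controls all weights through Cauchy--Schwarz.

\begin{theorem}\label{thm:walsh}
For integers $\ell\ge1$ and $1\le s\le2^\ell$, one can construct in time $s\,\mathrm{poly}(\ell)$ a list $\Omega$ of at most $s(2\ell)^C$ points of $\F^\ell$ such that
\begin{equation}\label{walsh}
\|\bv\|_2\le\frac{\|\bv\|_1}{\sqrt s}+(2\ell)^C\|F_\bv\|_\Omega\qquad\text{for all }\bv .
\end{equation}
\end{theorem}

\begin{proof}
For each $k$ with $2^k\le s$, take a linear $(k,R)$-disperser $\mathcal H_k$ from Theorem \ref{thm:disp}. Put $P=R\sqrt{\ell+1}$, and let $Q_k$ be the least power of two that is at least $2P\ell\sqrt{s/2^k}$.

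Regard $\alpha\in\F^\ell$ as a polynomial of degree less than $\ell$. For $h\in\mathcal H_k$ and $y\in\mathbb F_{Q_k}$, the map $H_{h,y}(\alpha)=(h\alpha,\alpha(y))$ is $\F$-linear. Let $\Omega_{k,h}$ list the points $H_{h,y}^\top z$ for all $y$ and $z$, and let $\Omega$ be the concatenation of these lists. There are at most $R(\ell+1)$ lists, each of length $2^kQ_k^2\in[4P^2\ell^2s,16P^2\ell^2s]$. This bounds $|\Omega|$ and gives
\begin{equation}\label{group}
\|F\|_{\Omega_{k,h}}^2\le4R(\ell+1)\|F\|_\Omega^2 .
\end{equation}

Let $v_1^*\ge v_2^*\ge\cdots$ be the sorted moduli of the entries of $\bv$, and put $\theta^2=\sum_{i\le s}(v_i^*)^2$. Since $\theta^2\le\sum_{2^k\le s}2^k(v^*_{2^k})^2$, some $k$ has $2^{k/2}v^*_{2^k}\ge\theta/\sqrt{\ell+1}$. Apply $\mathcal H_k$ to the positions of the $2^k$ largest entries. We obtain $h$ and a set $T$, on which $h$ is injective, with
\[
\sum_{\alpha\in T}|v_\alpha|\ge2^{k/2}\theta/P .
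\]
For each $\alpha\in T$ and each $y$, write $H=H_{h,y}$ and observe that
\[
|v_\alpha|\le|(\B_H\bv)_{H\alpha}|+\sum_{\alpha'\ne\alpha,\ H\alpha'=H\alpha}|v_{\alpha'}| .
\]
A given $\alpha'$ has $h\alpha'=h\alpha$ for at most one $\alpha\in T$. If $\alpha'\ne\alpha$, the two polynomials agree at fewer than $\ell$ points $y$. Summing over $T$, averaging over $y$ and using \eqref{alias}, we get
\[
2^{k/2}\theta/P\le2^{k/2}\|F_\bv\|_{\Omega_{k,h}}+\ell\|\bv\|_1/Q_k .
\]
Thus $\theta\le P\|F_\bv\|_{\Omega_{k,h}}+\|\bv\|_1/(2\sqrt s)$. The remaining entries satisfy
\[
\sum_{i>s}(v_i^*)^2\le\frac1s\Big(\sum_{i\le s}v_i^*\Big)\Big(\sum_{i>s}v_i^*\Big)\le\frac{\|\bv\|_1^2}{4s}.
\]
Together with \eqref{group}, this proves \eqref{walsh}.
\end{proof}

Up to blockwise Walsh--Hadamard transforms, these samples are the measurements of the binary matrix obtained by stacking all the $\B_{H_{h,y}}$. It has $\sqrt s\,\mathrm{poly}(\ell)$ ones per column. We now pass to function interpolation.

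\begin{theorem}[Main theorem]\label{thm:main}
Let $s,D,a,L_0\ge1$ be integers with $a\le D$, and put $\tau=(a\log(4sDL_0))^C$. One can construct in deterministic time $sD\,\mathrm{poly}(\tau)$ a list of $m\le\tau s$ points of $[-1,1]^D$ with the following property.

Let $\Lambda$ be any finite set of multi-indices with at most $a$ nonzero entries each. Suppose the univariate functions $\psi_n$ that occur have Lipschitz constant at most $L_0$. Then, for all weights $\om\ge w$, all $S$ with $\om(S)\le s$ and all $\mathbf z\in\mathbb R^\Lambda$,
\begin{equation}\label{nsp}
\|\mathbf z_S\|_{\om,1}\le\sqrt s\,\|\mathbf z\|_2\le\tfrac14\|\mathbf z\|_{\om,1}+\tau\sqrt s\,\|\A\mathbf z\|_2 .
\end{equation}
Consequently, every solution $\widehat\x$ of \eqref{WL1}, with $\widehat f=\sum\widehat x_\nu\psi_\nu$, satisfies
\begin{align}
\|f-\widehat f\|_{L_\infty}\le\|\x-\widehat\x\|_{\om,1}&\le4\sigma_s(\x)_{\om,1}+8\tau\sqrt s\,\eta,\label{err1}\\
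\|f-\widehat f\|_{L_2}&\le\sigma_s(\x)_{\om,1}/\sqrt s+4\tau\eta.\label{err2}
\end{align}
\end{theorem}

Inequality \eqref{nsp} implies the weighted robust null space property with $\rho=1/3$. For Legendre polynomials on a downward closed set of $N\ge2$ indices, we may take $a\le\log N$ and $L_0=N^3$, and at most $N$ variables occur. Hence $m\le s\log^C(2sN)$.

\begin{proof}
Let $b$ be the least integer with $aL_02^{1-b}\le1/(8\sqrt s)$. Put $g=\sum z_\nu\psi_\nu$. Substitute $\xi$ in each variable and set all bits after the first $b$ to zero. This gives a function $\widetilde g$ on $\F^{bD}$, whose Walsh coefficients we call $\bv$. Fixing bits only merges coefficients, so $\|\bv\|_1\le\|\mathbf z\|_{w,1}$.

The truncation moves each variable by at most $2^{1-b}$. It therefore changes $\psi_\nu$ by at most $aL_02^{1-b}w_\nu$, and
\[
\|\mathbf z\|_2=\|g\|_{L_2}\le\|\bv\|_2+\|\mathbf z\|_{w,1}/(8\sqrt s).
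\]
The vector $\bv$ is supported on frequencies of Hamming weight at most $ab$. Let $G\in\F^{\ell\times bD}$ be a BCH parity check matrix in which any $2ab$ or fewer columns are independent. We may take $\ell=O(ab\log(2bD))$, adding zero rows so that $2^\ell\ge64s$. Then $G$ is injective on the support of $\bv$, so $\widetilde g\circ G^\top$ has the same coefficients, relabelled.

Apply Theorem \ref{thm:walsh} with sparsity $64s$, and take the points of $[-1,1]^D$ whose bits are $G^\top u$ for $u\in\Omega$. We obtain
\[
\|\mathbf z\|_2\le\|\mathbf z\|_{w,1}/(4\sqrt s)+\tau\|\A\mathbf z\|_2 .
\]
This gives the second inequality in \eqref{nsp}. The first is Cauchy--Schwarz.

Now take $\mathbf z=\widehat\x-\x$, so that $\|\A\mathbf z\|_2\le2\eta$, and let $S$ attain $\sigma_s(\x)_{\om,1}$. Minimality of $\widehat\x$ gives $\|\mathbf z\|_{\om,1}\le2\sigma_s(\x)_{\om,1}+2\|\mathbf z_S\|_{\om,1}$. Inserting \eqref{nsp} yields \eqref{err1}. Inserting \eqref{err1} into the second inequality of \eqref{nsp} yields \eqref{err2}.
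\end{proof}

\subsection{Sample complexity}

\begin{theorem}\label{thm:disp}
For all $\ell\ge1$ and $0\le k\le\ell$, a linear $(k,R)$-disperser on $\F^\ell$ with $R=(2\ell)^C$ can be constructed in time $\mathrm{poly}(\ell)$.
\end{theorem}

The essential case is a set of $2^n$ vectors in $\F^{2n}$. We look for a change of coordinates that puts nearly all of its entropy in the first $n$ positions. An operation with boundedly many choices achieves this up to a small fraction of the length on which it acts. We apply it to shrinking windows around position $n$, while a second operation carries the leftover errors towards the centre. The second operation acts at all scales with one shared choice, which keeps the family of polynomial size.

\paragraph{Pointwise entropy.}
All random variables below are functions of one finitely supported random vector. If $U$ has probability mass function $p_U$, define the random variables
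\[
\imath(U)=-\log p_U(U),\qquad\imath(U\mid V)=\imath(U,V)-\imath(V)\ge0 .
\]
Write $\phi\preceq\phi'$ if $\E\,2^{(\phi-\phi')/C'}\le C'$ for some constant $C'\ge1$. The constant may depend on the fixed accuracy parameters $\e,\kappa$ below, but not on the distribution or on any length. This relation implies
\begin{equation}\label{tails}
\E(\phi-\phi')_+=O(1),\qquad\Pr(\phi-\phi'>\lambda)\le C'2^{-\lambda/C'} .
\end{equation}
By H\"older's inequality it is preserved by boundedly many chainings, sums, maxima and multiplications by positive constants. A relation that holds for every distribution also holds conditionally on any $V$, by averaging over the values of $V$. Direct summation gives
\begin{equation}\label{basic}
\imath(U\mid V)\preceq L\quad\text{for }U\in\F^L,\qquad\imath(U,U')\preceq\imath(U)+\imath(U').
\end{equation}

Let $L$ be large. On $\F^L\times\F^L$ define $\pi_0(a,b)=b$ and $\pi_i(a,b)=a+T_ib$ for $1\le i\le d$.

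\begin{lemma}\label{lem:set}
There is a constant $c_0\in(0,1]$ such that, if $0\le\beta\le L$ and $|\pi_i(E)|\le2^\beta$ for all $i$, then $|E|\le C\,2^{2\beta-c_0\min(\beta,L-\beta)}$.
\end{lemma}

\begin{proof}
Put $M=2^\beta$ and $|E|=2M^2/K$, so that $K\ge2$. Delete every pair whose first coordinate lies in fewer than $M/K$ pairs. At least $M^2/K$ pairs remain. Let $A$, $B$ and $\Sigma$ be the sets of their first coordinates, second coordinates and sums. Each has at most $M$ elements, and $|A|\ge M/K$.

By Cauchy--Schwarz, $a+b=a'+b'$ has at least $M^3/K^2$ solutions with $a,a'\in A$ and $b,b'\in B$. A second application shows that $A$ has at least $M^3/K^4$ additive quadruples. By (BSG) and (PFR), some coset $a_0+V$ with $|V|\le M$ contains at least $MK^{-O(1)}$ elements of $A$. These are the first coordinates of at least $M^2K^{-O(1)}$ pairs.

Split those pairs into classes $E_U$ according to the coset $U$ of $V$ that contains the second coordinate. We have $|E_U|\le|B\cap U|\,|\Sigma\cap(a_0+U)|$, so $\sum_U|E_U|^{1/2}\le M$. Hence some class has at least $M^2K^{-O(1)}$ elements. It has density at least $K^{-O(1)}$ in a coset of $V\times V$.

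The fibres of $\pi_i$ on that coset have equal size, so $M\ge|\pi_i(E)|\ge K^{-O(1)}|V+T_iV|$. Since also $MK^{-O(1)}\le|V|\le M$, (DE) gives $\min(\beta,L-\beta)=O(\log K)$. This is the claim.
\end{proof}

Let $\mathcal P_L$ list the invertible maps $(\pi_i,\pi_j)$ of $\F^{2L}$, in both orders, for $\{i,j\}=\{1,2\}$ and for $\{i,j\}=\{0,1\},\dots,\{0,d\}$. The length of this list does not depend on $L$.

\begin{lemma}[Polarization]\label{lem:pol}
There is a constant $c\in(0,\frac12)$ such that, for all random variables $Z\in\F^{2L}$ and $V$, with $\zeta=\imath(Z\mid V)$,
\[
\avg_{g\in\mathcal P_L}\imath\big((gZ)_{\le L}\mid V\big)\succeq\zeta/2+c\min(\zeta,2L-\zeta).
\]
\end{lemma}

\begin{proof}
We may assume that $V$ is constant. Put $\beta(Z)=\max_i\imath(\pi_iZ)$ and $\varphi(b)=2b-\frac{c_0}2\min(b,L-b)$. The support points with $\beta\le b$ have at most $2^b$ images under each $\pi_i$. Group the points with $\beta\le L$ by the value of $\lceil\beta\rceil$ and apply Lemma \ref{lem:set}. All other points have $\varphi(\beta)\ge2L$. Thus
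\[
\E\,2^{\zeta-\varphi(\beta)}=\sum_z2^{-\varphi(\beta(z))}\le1+C\sum_{b=0}^L2^{-c_0\min(b,L-b)/2}=O(1),
\]
so $\zeta\preceq\varphi(\beta)$. Put $x_i=\imath(\pi_iZ)-\zeta/2$. Since $\varphi$ is $3$-Lipschitz, comparison with $\varphi(\zeta/2)$ gives
\[
\tfrac{c_0}4\min(\zeta,2L-\zeta)\preceq3\max_i|x_i| .
\]
For each pair in the list, $e_{ij}=x_i+x_j\succeq0$ by \eqref{basic}. Moreover $2x_0=e_{01}+e_{02}-e_{12}$ and $x_i=e_{0i}-x_0$. Hence $\max_i|x_i|\le2\sum|e_{ij}|\preceq2\sum e_{ij}$. The average in the statement equals $\zeta/2+\frac12\avg e_{ij}$, and the lemma follows.
\end{proof}

\begin{lemma}[Coarse sorting]\label{lem:sort}
Fix $\kappa\in(0,1)$. For every large power of two $W$ there are $O_\kappa(1)$ explicit invertible maps $g$ of $\F^W$ such that, for all $Z\in\F^W$ and $V$,
\[
\max_g\imath\big((gZ)_{\le W/2}\mid V\big)\succeq\min\big(\imath(Z\mid V),W/2\big)-\kappa W .
\]
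\end{lemma}

\begin{proof}
The map $\rho\mapsto\rho+2c\min(\rho,1-\rho)$ is increasing and Lipschitz. Choose $r\ge1$ such that its $r$-th iterate sends $\kappa$ above $1-\kappa$. Let $\mathcal Q$ consist of the maps $\F^W\to\F^{W/2^r}$ obtained by $r$ times applying a member of the appropriate $\mathcal P_L$ and keeping the first half. For every tuple $h=(h_1,\dots,h_{2^{r-1}})$ from $\mathcal Q$, choose an invertible $g$ whose first $W/2$ coordinates determine $h$.

Apply Lemma \ref{lem:pol} at each halving, conditionally on $V$ and on each possible initial segment of $hZ$. These are boundedly many inequalities, so their largest violation $\mathcal E\ge0$ satisfies $\mathcal E\preceq0$.

At each sample point, choose $h_1,h_2,\dots$ in turn. If $\imath(Z\mid V,h_{<i}Z)<\kappa W$ at some step, then $\imath(hZ\mid V)\ge\imath(Z\mid V)-\kappa W$. Otherwise, the best choice at each halving gives
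\[
\imath(h_iZ\mid V,h_{<i}Z)\ge(1-\kappa)W/2^r-O_\kappa(\mathcal E)
\]
for every $i$. Summing over $i$ finishes the proof.
\end{proof}

\paragraph{Defects.}
Let $Y\in\F^{2n}$ be random, with $n=2^q$. For an interval of coordinates $I=(i,i']$ lying in one half, define its \emph{defect}
\[
\Delta(I)=\begin{cases}|I|-\imath(Y_I\mid Y_{\le i}),&I\subset(0,n],\\ \imath(Y_I\mid Y_{\le i}),&I\subset(n,2n].\end{cases}
\]
This is the missing entropy on the left and the surplus entropy on the right. Defects add over adjacent intervals, and $\Delta(I)\succeq0$ by \eqref{basic}. An invertible map acting on the coordinates $(i,i']$ leaves $\imath(Y_{\le j})$ unchanged unless $i<j<i'$. \emph{Inner} and \emph{outer} will mean nearer to and farther from position $n$.

Unlike the error in Lemma \ref{lem:sort}, the error in the next lemma is proportional to the defect, however small the defect is.

\begin{lemma}[Transport]\label{lem:move}
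Fix $\e\in(0,1)$. There is $\gamma\in(0,1)$ with the following property. Let $I$ lie in one half and have length three times a large power of two. There are explicit invertible maps acting on $I$, indexed by a finite set that depends only on $\e$, such that the new defect $\Delta'$ of the outer two thirds $I^{\rm out}$ satisfies
\[
\avg\Delta'(I^{\rm out})\preceq\e\,\Delta(I)+C_\e\big(\Delta(I)-\gamma|I|\big)_+ .
\]
\end{lemma}

\begin{proof}
Choose $r\ge2$ with $\exp(-(1+2c)^r/4)\le\e$. Put $\gamma=2^{-r-1}$ and $\Pi=(\Delta(I)-\gamma|I|)_+$. Maps acting inside $I$ do not change $\Delta(I)$ or $\Pi$.

Let $K\subset I$ be an interval of length $2L\ge2\gamma|I|$. Apply $\mathcal P_L$ to $K$, conditioning on all preceding coordinates. On either side of $n$, Lemma \ref{lem:pol} says that the average defect of the inner half of $K$ is
\[
\succeq\tfrac12\Delta(K)+c\min\big(\Delta(K),2L-\Delta(K)\big)\succeq(\tfrac12+c)\Delta(K)-2\Pi .
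\]
The last step uses $\Delta(K)\preceq\Delta(I)$. Repeat on the inner half, $r$ times in all. The innermost $2^{-r}$ fraction of $K$ then has average defect $\succeq(\frac12+c)^r\Delta(K)-O_\e(\Pi)$.

Set that fraction aside and repeat on the remaining interval. Starting from $K=I$, do this $2^{r-2}$ times. At most a quarter of $I$ is set aside, so every interval acted on has length at least $2^{-r}|I|$. All lengths are integers if $I$ is long enough. The final interval contains $I^{\rm out}$, and its average defect is
\[
\preceq\big(1-(\tfrac12+c)^r\big)^{2^{r-2}}\Delta(I)+O_\e(\Pi)\preceq\e\,\Delta(I)+O_\e(\Pi).\qedhere
\]
\end{proof}

\paragraph{Parallel rounds.}
Put
\[
\delta_j=\Delta\big((0,n-2^j]\big)+\Delta\big((n+2^j,2n]\big),\qquad
\delta_*=\Delta\big((0,n]\big)+\Delta\big((n,2n]\big).
\]
Then $\delta_q=0$ and
\begin{equation}\label{mono}
0\preceq\delta_j\preceq\delta_* .
\end{equation}
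A \emph{round with floor $J$} treats every $j$ of one parity with $J<j<q$. For each such $j$ it applies Lemma \ref{lem:move} to the two intervals at distance between $2^{j-1}$ and $2^{j+1}$ from position $n$. All these intervals are disjoint, and we use the \emph{same index} on all of them. A round thus has $O_\e(1)$ choices. It changes neither $\delta_*$ nor the untreated $\delta_j$. For treated $j$,
\begin{equation}\label{round}
\avg\delta_j'\preceq(1-\e)\delta_{j+1}+\e\,\delta_{j-1}+C_\e(\delta_*-\gamma2^J)_+ .
\end{equation}
Consecutive rounds alternate in parity.

\begin{lemma}\label{lem:walk}
Let $\e=A^{-2}$ with $A\ge2$, and let $e\ge0$. Suppose numbers $d_J,\dots,d_q$, with $d_q=0$, are updated in alternating rounds, each treated $d_j$ being replaced by at most $(1-\e)d_{j+1}+\e d_{j-1}+e$. After $t\ge1$ rounds,
\[
d_j^{(t)}\le(2\e)^{j-J}|d_J|+(2/A)^{t-1}\sum_{i>J,\ |i-j|\le t}A^{i-j}|d_i|+te .
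\]
\end{lemma}

\begin{proof}
Unroll the recursion. Up to $te$, it bounds $d_j^{(t)}$ by the mean initial value at the endpoint of a random walk from $j$. The walk makes $t$ or $t-1$ steps, goes down with probability $\e$ and up otherwise, and is stopped at $J$ and $q$. It reaches $J$ with probability at most $(\e/(1-\e))^{j-J}$. Each unstopped step multiplies the mean of $A^{-\text{position}}$ by at most $1/A+\e A=2/A$. So it ends at an interior point $i$ with probability at most $(2/A)^{t-1}A^{i-j}$.
\end{proof}

\begin{lemma}[Reduction of the length]\label{lem:phase}
Let $n=2^q$ be large, $q'=\lceil15q/16\rceil$ and $n'=2^{q'}$. There are $n^{O(1)}$ explicit invertible maps of $\F^{2n}$ such that, for every $S$ of size $2^n$, one of them, $g$, satisfies
\[
\sum_{p\in\F^{n-n'}}\min(|S_p|,2^{n'})\ge2^nn^{-O(1)} .
\]
Here $S_p$ is the set of $z\in\F^{2n'}$ for which $(p,z)$ is a prefix of a vector in $gS$.
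\end{lemma}

\begin{proof}
\emph{Step 1: reducing the total defect to $O(n^{7/8})$.}
Let $X$ be uniform on $S$, and let $Y$ denote its image under the maps applied so far. Then $\imath(Y)=n$ and $\delta_*=2(n-\imath(Y_{\le n}))$. Take $A=8$, $\e=1/64$, the corresponding $\gamma$, and $\kappa=\gamma/64$. Put $J_1=\lceil7q/8\rceil$ and $M_J=\gamma2^J/16$.

For $J=q,q-1,\dots,J_1$, perform the following stage.
\begin{enumerate}
\item[(a)] Apply a map from Lemma \ref{lem:sort} to the window $(n-2^J,n+2^J]$.
\item[(b)] Apply seven rounds with floor $J-2$.
\end{enumerate}
Each stage has $O(1)$ choices. The choices form a tree with $n^{O(1)}$ nodes, which does not depend on $S$.

Write $\delta^-$ and $\delta^+$ for the left and right summands of $\delta_J$. The prefix before the window has $\imath(Y_{\le n-2^J})=n-2^J-\delta^-$. Given this prefix, the window has pointwise entropy $2^J+\delta^--\delta^+$. Lemma \ref{lem:sort} therefore shows that in (a)
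\begin{equation}\label{centre}
\min\delta_*'\preceq2\max(\delta^-,\delta^+)+4\kappa2^J\preceq2\delta_J+M_J .
\end{equation}

By \eqref{tails} and a union bound, at least half of the points $x\in S$ satisfy \eqref{mono}, \eqref{round} and \eqref{centre} throughout the tree, up to additive errors $O(q)$. Fix such an $x$. We choose a path, depending on $x$, along which
\[
\Psi_J:=\sum_{j=J}^q8^{j-J}\delta_j\le M_J
\]
at the start of stage $J$. This holds for $J=q$. The weighted additive errors in one stage total $O(q\,8^{q/8})=o(M_J)$, since $2^J\ge n^{7/8}$.

Suppose $\Psi_J\le M_J$. By \eqref{centre}, some choice in (a) gives $\delta_*\le(3+o(1))M_J$. It leaves $\delta_j$ unchanged for $j\ge J$. Hence
\[
\delta_*,\ \delta_{J-1},\ \delta_{J-2}\le4M_J=\gamma2^{J-2},\qquad\Psi_{J-1}\le12M_J .
\]
The last term of \eqref{round} therefore vanishes throughout (b). Apply Lemma \ref{lem:walk} to the averages of the $\delta_j$ over the choices in (b). After seven rounds,
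\[
\avg\Psi_{J-1}\le\Big(4\sum_{i\ge1}\frac{8^{i-1}}{32^i}+\frac{15\cdot12}{4^6}+o(1)\Big)M_J<\frac{M_J}2=M_{J-1}.
\]
So some choice continues the induction. At the end, $\delta_*\le2^{J_1}$.

By the pigeonhole principle, a single leaf $g_1$ of the tree serves a set $S'\subset S$ with $|S'|\ge2^nn^{-O(1)}$. At most $2^{2^{J_1}/2}$ vectors of $g_1S'$ share any given first half.

\emph{Step 2: moving the defect into a short window.}
Now let $Y$ be uniform on $g_1S'$, and compute all defects for this distribution. At every sample point, $\delta_*\le2^{J_1}+O(q)$. Take $A=2^{16}$, $\e=2^{-32}$ and the corresponding $\gamma$. Choose $J_2=J_1+O(1)$ so that $\delta_*\le\gamma2^{J_2}$ everywhere. Apply $2q$ rounds with floor $J_2$. There are $n^{O(1)}$ choices.

This time we take expectations over both $Y$ and the choices. By \eqref{tails}, each use of \eqref{round} costs only $e=O(1)$. The initial expected defects lie in $[0,2n]$, and $q'-J_2\ge q/16-O(1)$. Lemma \ref{lem:walk} gives
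\[
\avg\E\,\delta_{q'}\le2n\,2^{-31(q'-J_2)}+2nq\,2^{16q-15(2q-1)}+O(q)=O(q).
\]
Fix choices $g_2$ with $\E\,\delta_{q'}=O(q)$, and put $g=g_2g_1$. Both summands of $\delta_{q'}$ are $\succeq0$, and $\imath(Y)\ge n-O(q)$. By Markov's inequality, with probability at least $1/2$,
\[
\imath(Y_{\le n-n'})\ge n-n'-Cq\qquad\text{and}\qquad\imath(Y_{\le n+n'})\ge n-Cq .
\]
The part of this event on which $Y_{\le n-n'}=p$ has probability at most $2^{Cq-n}\min(2^{n'},|S_p|)$. Summing over $p$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disp}]
For powers of two $n$, we construct lists $\mathcal L_n$ of linear maps $\F^{2n}\to\F^n$ such that
\begin{equation}\label{ind}
\sum_{h\in\mathcal L_n}|h(S)|\ge\min(|S|,2^n)/R_n\qquad\text{for every }S .
\end{equation}
For bounded $n$, any single map will do, with $R_n=2^n$. For large $n$, take each $g$ from Lemma \ref{lem:phase} and each $h'\in\mathcal L_{n'}$. If $gx$ begins with $(p,z)$, map $x$ to $(p,h'z)$.

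Suppose $|S|=2^n$, and let $g$ be the map supplied by the lemma. Then the left side of \eqref{ind} is at least
\[
\sum_p\sum_{h'}|h'(S_p)|\ge2^nn^{-O(1)}/R_{n'} .
\]
Larger sets are handled by passing to a subset. For a smaller nonempty $S$, add translates of $S$ until their union has at least $2^n$ elements. At each step a random translate contributes at least $|S|/2$ new elements on average, so $3\cdot2^n/|S|$ translates suffice. By linearity, all translates have images of the same size. Thus \eqref{ind} holds for every $S$, at the cost of a factor $3$.

We have $|\mathcal L_n|\le n^C|\mathcal L_{n'}|$ and $R_n\le n^CR_{n'}$, with $n'\le n^{31/32}$. The exponents form a geometric series, so $|\mathcal L_n|$ and $R_n$ are polynomial in $n$. The same is true of the construction time.

Finally, given $k\le\ell$, choose a power of two $n\in[\ell,2\ell)$. For $h\in\mathcal L_n$, choose a subspace $U\subset\F^n$ of dimension $n-k$ that contains $h(\F^{n-k}\times\{0\})$. Define $\bar h:\F^\ell\to\F^n/U\cong\F^k$ by $\bar h(x)=h(0,x,0)+U$. If $|S|=2^k$, then $\widetilde S=\F^{n-k}\times S\times\{0\}$ has $2^n$ elements, and $|h(\widetilde S)|\le2^{n-k}|\bar h(S)|$. By \eqref{ind}, the maps $\bar h$ form a linear $(k,R_n|\mathcal L_n|)$-disperser.
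\end{proof}

\subsection{Discussion on the choice of weights}\label{sec:weights}
The points do not depend on $\om$, so any $\om\ge w$ may be chosen after sampling. Random sampling allows $\om_\nu\ge\|\psi_\nu\|_\infty$ \cite{RW}. The two conditions compare as follows.
\begin{itemize}
\item {\bf Walsh functions.} Theorem \ref{thm:walsh}, with sparsity $16s$, gives \eqref{nsp} for all $\om\ge1$. (If $16s>2^\ell$, use all points.) Nothing is lost.
\item {\bf Legendre polynomials.} Here $w_n=\|\psi_n\|_\infty$ for $n\le2$, and $w_n\le C\log(n+1)\|\psi_n\|_\infty$ for all $n\ge1$. See Lemma \ref{lem:leg}.
\item {\bf Chebyshev polynomials.} In the angular variable these are cosines, and $w_n\le C\sqrt n$ for $n\ge1$. Our base weights thus grow with the degree, although the system is uniformly bounded.
\end{itemize}

\begin{corollary}\label{cor:rate}
Let $0<p<1$. For all $m$ and $D$ there are at most $m$ explicit points of $[-1,1]^D$ from which \eqref{WL1} reconstructs every Legendre series $f=\sum_{\nu\in\mathbb N_0^D}x_\nu\psi_\nu$ with $\|\x\|_{w,p}\le1$ to accuracy
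\[
\|f-\widehat f\|_{L_2}\le C_p\,m^{1/2-1/p}\log^{C_p}(2mD),\qquad
\|f-\widehat f\|_{L_\infty}\le C_p\,m^{1-1/p}\log^{C_p}(2mD).
\]
For $D>m$, no method based on $m$ linear measurements achieves a better power of $m$.
\end{corollary}

\begin{proof}
The set $S_u=\{\nu:|x_\nu|>u^{-1/p}w_\nu\}$ satisfies $w(S_u)\le u$ and $\|\x_{S_u^c}\|_{w,1}\le u^{1-1/p}$. Given $s\ge2$, put $M=s^{(2-p)/(2-2p)}$ and $\Lambda=\{\nu:\prod_j(\nu_j+1)\le M\}$. Outside $\Lambda$ we have $w_\nu^2>M$, so $S_M\subset\Lambda$. Truncating $f$ to $\Lambda$ therefore causes a uniform error of at most $\eta=M^{1-1/p}=s^{1/2-1/p}$.

Apply Theorem \ref{thm:main} with $\om=w$, $a\le\log M$ and $L_0=\lceil M^3\rceil$. The two errors are at most $(2+4\tau)s^{1/2-1/p}$ and $(5+8\tau)s^{1-1/p}$. Take the largest $s$ with $\tau s\le m$. If there is none, $\widehat f=0$ satisfies the bounds.

Any $m$ linear measurements vanish on some nonzero $f=\sum_{j\le m+1}x_j\psi_1(t_j)$. By H\"older's inequality, $\|f\|_{L_2}\ge(m+1)^{1/2-1/p}\|\x\|_p$ and $\|f\|_{L_\infty}\ge(m+1)^{1-1/p}\|\x\|_p$. Since $f$ and $-f$ give the same data, the lower bounds follow.
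\end{proof}

The excess of $w$ over the supremum norms does not affect the rate for the following standard class. Let $f$ be holomorphic and bounded by $1$ on a product of Bernstein ellipses with parameters $\varrho_j\ge1+\delta$. The usual coefficient estimate \cite{CD} is
\[
|x_\nu|\le\prod_{\nu_j\ne0}C_\delta\sqrt{2\nu_j+1}\,\varrho_j^{-\nu_j}.
\]
Summing in each variable gives $\|\x\|_{w,p}^p\le\exp(C_{\delta,p}\sum_j\varrho_j^{-p})$. Corollary \ref{cor:rate} therefore applies, and the points use neither the $\varrho_j$ nor their order.

\section{Conclusion}
Sparse binary matrices built from linear maps can be realized by point samples. They give explicit points for weighted sparse interpolation with the sample complexity of random points, up to logarithmic factors. The noise constant $\tau$ is polylogarithmic rather than bounded. The exponent $C$ produced by the proof is far too large for computation, so we report no experiments. We have not reached the supremum norm weights for general systems. In particular, we claim no such bound for unweighted trigonometric polynomials in one variable.

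\section{Appendix}
\begin{lemma}\label{lem:leg}
For $n\ge1$ we have $w_n\le C\|\psi_n'\|_{L_2}^{1/2}$. For Legendre polynomials, $w_n\le C\sqrt n\log(n+1)$, and $w_n=\sqrt{2n+1}$ when $n\le2$.
\end{lemma}

\begin{proof}
Let $E_j$ average over the $2^j$ dyadic intervals of length $h=2^{1-j}$. There are $2^j$ Walsh functions whose last active bit is bit $j+1$. By Cauchy--Schwarz and the Poincar\'e inequality,
\[
w_n\le\sum_{j\ge0}2^{j/2}\|\psi_n-E_j\psi_n\|_{L_2}\le\sum_{j\ge0}2^{j/2}\min\big(1,h\|\psi_n'\|_{L_2}\big).
\]
This proves the first claim.

For Legendre polynomials $\|\psi_n'\|_{L_2}=O(n^{3/2})$, so the terms with $h\ge1/n$ or $h\le1/n^2$ total $O(\sqrt n)$. For the others we use the classical bounds
\[
|\psi_n(t)|\le C(1-t^2)^{-1/4},\qquad|\psi_n'(t)|\le Cn(1-t^2)^{-3/4}
\]
from \cite[Section 7.32]{Sz}. Put $\delta=(nh)^2\ge h$. The intervals within distance $\delta$ of $\pm1$ contribute $O(\sqrt\delta)$ to $\|\psi_n-E_j\psi_n\|_{L_2}^2$. The rest contribute $O(h^2n^2/\sqrt\delta)$, by the Poincar\'e inequality. Both quantities are $O(nh)$, so each of these $O(\log(n+1))$ terms is $O(\sqrt n)$.

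Finally, $\xi$ and $\xi^2-1/3$ have nonnegative Walsh coefficients. Hence $w_n=\psi_n(1)$ for $n\le2$.
\end{proof}

\small
\begin{thebibliography}{99}
\bibitem{ABW} B. Adcock, S. Brugiapaglia and C. Webster. \emph{Sparse Polynomial Approximation of High-Dimensional Functions}. SIAM, 2022.
\bibitem{AKS} M. Ajtai, J. Koml\'os and E. Szemer\'edi. Sorting in $c\log n$ parallel steps. \emph{Combinatorica} 3, 1983.
\bibitem{Ar} E. Ar{\i}kan. Channel polarization. \emph{IEEE Trans. Inform. Theory} 55, 2009.
\bibitem{Bah} B. Bah. Sparse matrices for weighted sparse recovery. arXiv:1604.01067, 2016.
\bibitem{BGIKS} R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. \emph{Allerton}, 2008.
\bibitem{BY} J. Bourgain and A. Yehudayoff. Expansion in $SL_2(\mathbb R)$ and monotone expanders. \emph{Geom. Funct. Anal.} 23, 2013.
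\bibitem{CI} M. Cheraghchi and P. Indyk. Nearly optimal deterministic algorithm for sparse Walsh--Hadamard transform. \emph{ACM Trans. Algorithms} 13, 2017.
\bibitem{CD} A. Cohen and R. DeVore. Approximation of high-dimensional parametric PDEs. \emph{Acta Numerica} 24, 2015.
\bibitem{DeV} R. DeVore. Deterministic constructions of compressed sensing matrices. \emph{J. Complexity} 23, 2007.
\bibitem{DS} Z. Dvir and A. Shpilka. Towards dimension expanders over finite fields. \emph{Combinatorica} 31, 2011.
\bibitem{GSTV} A. Gilbert, M. Strauss, J. Tropp and R. Vershynin. One sketch for all: fast algorithms for compressed sensing. \emph{STOC}, 2007.
\bibitem{GGMT} W. T. Gowers, B. Green, F. Manners and T. Tao. On a conjecture of Marton. \emph{Ann. of Math.} 201, 2025.
\bibitem{GLR} V. Guruswami, J. Lee and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. \emph{Combinatorica} 30, 2010.
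\bibitem{GUV} V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM} 56, 2009.
\bibitem{Iwen} M. Iwen. Combinatorial sublinear-time Fourier algorithms. \emph{Found. Comput. Math.} 10, 2010.
\bibitem{LZ} X. Li and Y. Zhong. Explicit directional affine extractors and improved hardness for linear branching programs. \emph{CCC}, 2024.
\bibitem{RW} H. Rauhut and R. Ward. Interpolation via weighted $\ell_1$ minimization. \emph{Appl. Comput. Harmon. Anal.} 40, 2016.
\bibitem{Sz} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. AMS, fourth edition, 1975.
\bibitem{TV} T. Tao and V. Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.
\bibitem{TUZ} A. Ta-Shma, C. Umans and D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. \emph{Combinatorica} 27, 2007.
\bibitem{Xu} Z. Xu. Deterministic sampling of sparse trigonometric polynomials. arXiv:1006.2221, 2010.
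\bibitem{XZ} Z. Xu and T. Zhou. On sparse interpolation and the design of deterministic interpolation points. arXiv:1308.6038, 2013.
\end{thebibliography}
\end{document}
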